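# Coherent Depth Is Measurement Adaptivity: Optimal Simulation and an Exponential Depth Hierarchy for Projector-Overlap QFNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

A coherent quantum feedforward neural network (QFNN) obtains its nonlinearity from reflections about its own hidden state and never measures between layers. We determine what this coherence achieves, for networks of arbitrary width with arbitrary projectors and ancillas.

At every fixed depth $L$, coherent networks are polynomially equivalent to $L$ rounds of two-outcome measurements on separate copies of the input. At any depth, a network making $q$ data-oracle calls on an $n$-dimensional input, followed by any measurement of its hidden state, can be simulated by measuring $\widetilde O(q^4\log n)$ copies one at a time. The exponent four is optimal.

Depth is nevertheless an exponentially valuable resource. For every fixed $L\ge2$ we give an explicit classification problem on $\nu+O(1)$ qubits that a depth-$L$ network solves exactly with one shot, $O(1)$ oracle calls and $O(\nu^3)$ gates. Depth $L-1$ requires $\Omega(2^{\nu/2})$ calls, regardless of width and classical post-processing. This bound is tight up to logarithmic factors. An exponential hierarchy also holds under arbitrary measurements of the hidden state. Finally, subsystem purity, a polynomial of degree two, is exponentially expensive to extract from the responses at every depth.

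**Keywords:** Quantum neural networks, depth separation, adaptive measurements, quantum recursion, query complexity

## 1 Introduction

There are two natural ways to give a quantum neural network several nonlinear layers. One can measure each layer and feed the results forward classically. Alternatively, one can pass the entire hidden state to the next layer. The second option is harder to build, and its appeal is that a superposition of exponentially many neurons might carry information that measurement would destroy.

Sum-Shik (2026) introduced an architecture in which this expectation can be tested. A neuron alternates a reflection about the current state with a reflection about a trainable projector, which produces a Chebyshev polynomial of their overlap. That work proves universal approximation at every depth. It also gives a depth separation when current-state reflections have unit cost, but observes that the saving disappears once data-oracle calls are counted. Its Section 11 leaves open a multi-branch depth theorem that accounts for oracle calls, gates, ancillas, shots and post-processing. Comparisons with arbitrary measurements of the hidden state are also left open.

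We resolve these questions by characterizing the power of the architecture.

1. **Depth equals rounds.** Depth-$L$ coherent networks and depth-$L$ measured networks simulate each other with polynomial overhead, with no change in $L$ (Theorems 5.2 and 5.5).
2. **The largest advantage of coherence is quartic.** Our simulation has fourth-power overhead, and a one-layer sampling task shows that this is necessary (Theorem 6.2).
3. **Every layer can save exponentially many oracle calls.** We separate depth $L$ from depth $L-1$ by a constant-versus-exponential gap (Theorem 7.1). We also prove a hierarchy for arbitrary hidden-state measurements (Theorem 7.6).
4. **Some simple targets are hard at all depths.** These include subsystem purity and a target that deep measured networks compute efficiently (Section 8).

All the bounds are unconditional. The simulations concern copies, oracle calls and rounds. We do not claim that their classical computation is efficient.

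## 2 Relation to prior work

### 2.1 Depth and adaptivity

Exponential depth separations for classical networks include those of Eldan and Shamir (2016) and the hierarchy of Safran (2026). Hsieh et al. (2026) prove a hierarchy for the gate depth of shallow quantum circuits. A single QFNN layer may contain circuits of any gate depth, so these results do not apply to it.

Exponential advantages of adaptive over nonadaptive measurements were shown by Chen et al. (2024) and Goldar et al. (2026). Tebyanian and Sun (2027) separate feed-forward rounds of single-qubit measurements within one copy. Our hard instances follow the classical pointer-chasing pattern (Nisan and Wigderson, 1993). What is new is that this pattern constrains a circuit with no intermediate measurements.

### 2.2 Reflections and copies

Density-matrix exponentiation simulates $q$ reflections with $O(q^2)$ copies (Lloyd et al., 2014; Kimmel et al., 2017). Son et al. (2024) apply it to recursions that reflect about the current state. These simulations act jointly on many copies. For general algorithms this is unavoidable, since two jointly measured copies can outperform exponentially many separately measured ones (Chen et al., 2021). We show that current-state reflections never yield such an advantage.

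The connection between state-dependent reflections and linear filters is familiar from amplitude amplification (Brassard et al., 2002) and double-bracket signal processing (Suzuki et al., 2025). We use it together with the learnability of quantum states (Aaronson, 2007). Our learning lemma is a Hellinger-distance variant of known online methods (Tsuda et al., 2005; Aaronson et al., 2018).

The reverse simulation draws on nondestructive estimation (Farhi et al., 2010), gradient-based estimation of many expectations (Jordan, 2005; Huggins et al., 2022), and random thresholds for reproducibility (Impagliazzo et al., 2022).

## 3 Coherent and measured networks

### 3.1 Layers and readouts

The input is a unit vector $\psi\in\mathcal H=\mathbb C^n$, with $n\ge2$ and $\rho_\psi=|\psi\rangle\langle\psi|$. An *effect* is an operator $0\le E\le\mathbb I$. Write $R_v=\mathbb I-2|v\rangle\langle v|$ for a unit vector and $R_Q=\mathbb I-2Q$ for a projector.

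The initial state $\Phi^{(0)}$ is $\psi$ tensored with any fixed ancilla state. Layer $\ell$ has finitely many branches $j$. Each has a probability $w_j$, a projector $Q_j$ of any rank on the entire incoming space, and a degree $d_j\ge0$. The layer acts by

$$\Phi\longmapsto\sum_j\sqrt{w_j}\,|j\rangle\,\frac{|+\rangle\,\Phi+|-\rangle\,(R_\Phi R_{Q_j})^{d_j}\Phi}{\sqrt2}.\tag{1}$$

This is Eq. (86) of Sum-Shik (2026). The two new registers are the address and the interference qubit. Let $d^{(\ell)}$ be the largest degree in layer $\ell$. By Proposition 11.3 of that work, preparing the state $\Phi^{(\ell)}$ after $\ell$ layers takes

$$q_\ell=\prod_{t\le\ell}\bigl(1+2d^{(t)}\bigr)$$

calls to the data oracle or its inverse. A degree-zero layer only appends a fixed state. It can therefore be used as padding or absorbed into the ancillas.

The *standard readout* measures the last address and interference qubit. Let $\cos^2\theta_j$ be the overlap of $\Phi^{(L-1)}$ with $Q_j$, where $\theta_j\in[0,\pi/2]$. Then

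$$\Pr(j,0)=w_j\cos^2(d_j\theta_j),\qquad \Pr(j,1)=w_j\sin^2(d_j\theta_j).\tag{2}$$

The contrast $\cos(2d_j\theta_j)$ is the Chebyshev response. A *full readout* is an arbitrary POVM on $\Phi^{(L)}$.

### 3.2 Comparator classes

**Definition 3.1 (Coherent predictor)** An $(L,q,S)$-predictor chooses $S$ networks of depth $L$, each with $q_L\le q$. The choice may be random but is independent of the input. It runs each network once, reads them out separately, and applies arbitrary classical post-processing. The readout is standard unless stated otherwise.

Such a predictor uses $S$ shots and at most $Sq$ oracle calls. Width, gates, ancillas and post-processing are unrestricted.

**Definition 3.2 (Measured network)** A *single-copy protocol* applies one POVM to each of $T$ copies of the input and processes the outcomes classically. It has $r$ rounds if the copies form $r$ batches, with the POVMs in each batch determined by internal randomness and the outcomes of earlier batches. A *measured network of depth $r$* is an $r$-round protocol whose POVMs have two outcomes.

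One procedure *$\varepsilon$-simulates* another if their output distributions are within total variation distance $\varepsilon$ on every pure input.

## 4 Deep networks are linear filters with learned coefficients

### 4.1 One branch

Fix $Q$ and $d$, and put $\kappa=2d+1$. Define $\mathcal G(v)=(R_vR_Q)^dv$ for unit vectors, and extend it by $\mathcal G(rv)=r\mathcal G(v)$ for $r\ge0$. Set

$$\zeta(v)=\|Qv\|+i\|(\mathbb I-Q)v\|,\qquad G(\vartheta)=\frac{\cos\kappa\vartheta}{\cos\vartheta}\,Q+\frac{\sin\kappa\vartheta}{\sin\vartheta}\,(\mathbb I-Q).$$

Since $\kappa$ is odd, both quotients extend continuously to $[0,\pi/2]$, and $\|G(\vartheta)\|\le\kappa$. We take $\arg0=0$.

**Lemma 4.1 (Freezing a branch)** *The map $\mathcal G$ is $\kappa$-Lipschitz, and $\mathcal G(v)=G(\arg\zeta(v))v$. For every $\hat\zeta$ in the closed first quadrant,*

$$\|\mathcal G(v)-G(\arg\hat\zeta)v\|\le2\kappa\,|\zeta(v)-\hat\zeta|.\tag{3}$$

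*Proof.* Write $v=\|Qv\|e_0+\|(\mathbb I-Q)v\|e_1$ with unit vectors $e_0\in\operatorname{ran}Q$ and $e_1\in\ker Q$. If $Q$ is $0$ or $\mathbb I$, adjoin a dimension. Each reflection pair rotates this plane by $2\arg\zeta(v)$, which gives the formula for $\mathcal G$.

For unit vectors, $\|R_v-R_{v'}\|\le2\|v-v'\|$. Telescoping gives the Lipschitz bound on the sphere. It extends to all vectors because

$$\|rv-r'v'\|^2=(r-r')^2+rr'\|v-v'\|^2.$$

Finally, put $u=(\operatorname{Re}\hat\zeta)e_0+(\operatorname{Im}\hat\zeta)e_1$. Then $\mathcal G(u)=G(\arg\hat\zeta)u$ and $\|u-v\|=|\hat\zeta-\zeta(v)|$. Both $\mathcal G$ and $G(\arg\hat\zeta)$ are $\kappa$-Lipschitz, so Eq. (3) follows. □

### 4.2 The complete network

Fix a deterministic predictor and density operators $\sigma_1,\dots,\sigma_L$ on $\mathcal H$. The operator $\sigma_\ell$ is a guess for the input, used only to set the coefficients of layer $\ell$.

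For each of the $S$ networks, define linear maps $M_\ell$ as follows. The map $M_0$ appends the ancillas. Given $M_{\ell-1}$, put

$$E_{j,0}=\frac{M_{\ell-1}^\dagger Q_jM_{\ell-1}}{q_{\ell-1}^2},\qquad E_{j,1}=\frac{M_{\ell-1}^\dagger(\mathbb I-Q_j)M_{\ell-1}}{q_{\ell-1}^2},$$

$$\hat\zeta_j=q_{\ell-1}\Bigl(\sqrt{\operatorname{Tr}\sigma_\ell E_{j,0}}+i\sqrt{\operatorname{Tr}\sigma_\ell E_{j,1}}\Bigr),\qquad\vartheta_j=\arg\hat\zeta_j,$$

$$M_\ell=\sum_j\sqrt{w_j}\,|j\rangle\,\frac{|+\rangle\,\mathbb I+|-\rangle\,G_j(\vartheta_j)}{\sqrt2}\,M_{\ell-1}.\tag{4}$$

Inductively $\|M_\ell\|\le q_\ell$, so the $E_{j,b}$ are effects on the input space $\mathcal H$.

Let $\mu_\ell$ be the law of $E_{j,b}$ when the network and the bit $b$ are uniform and $j$ has law $w$. The essential property is that **$\mu_\ell$ depends only on $\sigma_1,\dots,\sigma_{\ell-1}$.** For any law $\mu$ on effects, define

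$$\Delta_\mu(\rho,\sigma)^2=\mathbb E_{E\sim\mu}\Bigl(\sqrt{\operatorname{Tr}\rho E}-\sqrt{\operatorname{Tr}\sigma E}\Bigr)^2.$$

The *surrogate output* is obtained by sampling Eq. (2) with the last-layer angles $\vartheta_j$ and applying the predictor's post-processing. Its law depends only on the guesses.

**Theorem 4.2 (Width-independent linearization)** *Put*

$$\mathcal E=2q\sqrt S\sum_{\ell=1}^L\Delta_{\mu_\ell}(\rho_\psi,\sigma_\ell).$$

*The true and surrogate outputs are within total variation distance $\mathcal E$. Moreover, summing over the $S$ networks,*

$$\sum\|\Phi^{(L)}-M_L\psi\|^2\le\mathcal E^2.$$

*Proof.* First take $S=1$. Write $\Delta_\ell=\Delta_{\mu_\ell}(\rho_\psi,\sigma_\ell)$ and $e_\ell=\|\Phi^{(\ell)}-M_\ell\psi\|$. By construction,

$$\sum_jw_j|\zeta_j(M_{\ell-1}\psi)-\hat\zeta_j|^2=2q_{\ell-1}^2\Delta_\ell^2.\tag{5}$$

The homogeneous extension of Eq. (1) has Lipschitz constant at most $q_\ell/q_{\ell-1}$. By Eqs. (3) and (5), its value at $M_{\ell-1}\psi$ is within $2q_\ell\Delta_\ell$ of $M_\ell\psi$. Hence

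$$e_\ell\le\frac{q_\ell}{q_{\ell-1}}e_{\ell-1}+2q_\ell\Delta_\ell,\qquad\text{so}\qquad e_\ell\le2q_\ell\sum_{t\le\ell}\Delta_t.$$

Let $h=\|\sqrt P-\sqrt{P'}\|_2$ be the Hellinger distance between the true and surrogate readouts. We have

$$|e^{id_j\theta_j}-e^{id_j\vartheta_j}|\le d_j|e^{i\theta_j}-e^{i\vartheta_j}|\le2d_j|e^{i\theta_j}-\hat\zeta_j|.$$

Also $e^{i\theta_j}=\zeta_j(\Phi^{(L-1)})$, and $\zeta_j$ is 1-Lipschitz. Equations (2) and (5) therefore give

$$h\le2d^{(L)}\bigl(e_{L-1}+\sqrt2\,q_{L-1}\Delta_L\bigr)\le2q\sum_\ell\Delta_\ell.$$

For general $S$, apply Minkowski's inequality to these bounds. The output statement follows because $h^2$ is subadditive over product distributions and total variation distance is at most $h$. □

## 5 Coherent depth equals the number of measurement rounds

### 5.1 From coherent to measured networks

Theorem 4.2 needs only mean-square accuracy over the branches. One round of measurements provides this, however many branches there are.

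**Lemma 5.1 (Learning a layer in one round)** *Let $\mu$ be a known law on effects and let $0<\delta\le1/2$. One round of*

$$O\bigl(\delta^{-4}\log n\cdot\log(\delta^{-1}\log n)\bigr)$$

*two-outcome measurements on copies of $\rho$ yields a density operator $\sigma$ with $\mathbb E\,\Delta_\mu(\rho,\sigma)\le4\delta$.*

*Proof.* Draw $m=\lceil\delta^{-2}\ln n\rceil$ independent effects $E_t\sim\mu$, and put $a_t(\omega)=\sqrt{\operatorname{Tr}\omega E_t}$. Measure each effect on $\lceil\delta^{-2}\ln(2m/\delta)\rceil$ copies. Let $y_t$ be the square root of the observed frequency.

The relative entropy between Bernoulli laws with means $f$ and $p$ is at least $(\sqrt f-\sqrt p)^2$. By Chernoff's bound, $|y_t-a_t(\rho)|\le\delta$ for all $t$, except with probability $\delta$. For the analysis, replace any inaccurate $y_t$ by $a_t(\rho)$. The pairs $(E_t,y_t)$ remain independent, and the expected error changes by at most $\delta$.

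Start from $\omega_1=\mathbb I/n$. Let $\omega_{t+1}$ minimize the relative entropy $D(\cdot\|\omega_t)$ over the compact convex set of states

$$C_t=\{\omega:|a_t(\omega)-y_t|\le\delta\},$$

which contains $\rho$. In the actual procedure, skip an update if there is no minimizer with finite value.

For $0<s<1$, put $\xi_s=(1-s)\omega_{t+1}+s\rho\in C_t$. Expanding the logarithms gives

$$\begin{aligned}(1-s)D(\omega_{t+1}\|\omega_t)+sD(\rho\|\omega_t)&=D(\xi_s\|\omega_t)+(1-s)D(\omega_{t+1}\|\xi_s)+sD(\rho\|\xi_s)\\&\ge D(\omega_{t+1}\|\omega_t)+sD(\rho\|\xi_s).\end{aligned}$$

Rearrange, divide by $s$, and let $s\to0$. Lower semicontinuity and data processing yield

$$D(\rho\|\omega_t)-D(\rho\|\omega_{t+1})\ge D(\omega_{t+1}\|\omega_t)\ge\bigl(a_t(\omega_{t+1})-a_t(\omega_t)\bigr)^2.$$

The left sides sum to at most $\ln n$. Since $|a_t(\omega_{t+1})-a_t(\rho)|\le2\delta$,

$$\frac1m\sum_{t=1}^m\bigl(a_t(\omega_t)-a_t(\rho)\bigr)^2\le9\delta^2.$$

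Output $\sigma=\omega_t$ for a uniform $t\le m$. Since $E_t$ is independent of $\omega_t$, the expectation of the left side is $\mathbb E\,\Delta_\mu(\rho,\sigma)^2$. □

**Theorem 5.2 (Single-copy simulation)** *Every $(L,q,S)$-predictor is $\varepsilon$-simulated by a measured network of depth $L$ using*

$$T=O\bigl(L\delta^{-4}\log n\cdot\log(\delta^{-1}\log n)\bigr)\quad\text{copies},\qquad\delta=\frac{\varepsilon}{24Lq\sqrt S}.$$

*A predictor with full readout is $\varepsilon$-simulated by an $(L+1)$-round single-copy protocol with the same bound.*

*Proof.* Draw and fix the predictor's randomness. In round $\ell$ the law $\mu_\ell$ is already known, so Lemma 5.1 supplies $\sigma_\ell$. Then $\mathbb E\,\mathcal E\le\varepsilon/3$. For the standard readout, return the surrogate output.

For a full readout $\{F_o\}$, use one further round. Measure $\lceil4q^2\ln(3S/\varepsilon)\rceil$ copies with the effects $M_L^\dagger F_oM_L/q^2$, completed by a failure outcome. Keep the first successful outcome, and do this for each of the $S$ networks.

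Suppose $\mathcal E\le1/2$. Then each $\|M_L\psi\|\ge1/2$, so all $S$ samples are obtained except with probability $\varepsilon/3$. Each is distributed as the readout of the normalized vector $M_L\psi$. Normalization at most doubles the distance to $\Phi^{(L)}$. Squared trace distance is subadditive over products of pure states, so the joint error is at most $2\mathcal E+\varepsilon/3$. This bound is trivial when $\mathcal E>1/2$. Take expectations. □

After degree-zero layers are removed, $L\le\log_3q$. At constant error, $\widetilde O(S^2q^4\log n)$ copies therefore suffice at any depth.

### 5.2 From measured to coherent networks

For a Hermitian contraction $F$, define a projector using one ancilla qubit:

$$Q[F]=\tfrac12\bigl(\mathbb I+F\otimes Z+\sqrt{\mathbb I-F^2}\otimes X\bigr).$$

On $\Phi|0\rangle$, its degree-one response is $\langle F\rangle=\langle\Phi|F|\Phi\rangle$.

**Lemma 5.3 (Rotation by an expectation value)** *Let $B$ be Hermitian with $\|B\|\le\Lambda$, and let $d\ge2\Lambda$ be a positive multiple of four. Put $\varphi=\langle B\rangle$ and $v=\Phi|0\rangle$. Then*

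$$\bigl\|(R_vR_{Q[B/d]})^dv-\Phi\,(\cos\varphi\,|0\rangle+\sin\varphi\,|1\rangle)\bigr\|\le\frac{2\Lambda}d+|\varphi|\frac{\Lambda^2}{d^2}.$$

*Proof.* Put $z=\varphi/d$ and write $(2Q[B/d]-\mathbb I)v=zv+\sqrt{1-z^2}\,v^\perp$. One reflection pair rotates $v$ to $zv-\sqrt{1-z^2}\,v^\perp$. Since $4$ divides $d$, applying $d$ pairs gives

$$\cos(d\arcsin z)\,v+\sin(d\arcsin z)\,v^\perp.$$

The overlap of $v^\perp$ with $\Phi|1\rangle$ is real and at least $\sqrt{1-\Lambda^2/d^2}$. These two vectors are therefore within $2\Lambda/d$. Finally, $|d\arcsin z-\varphi|\le d|z|^3\le|\varphi|\Lambda^2/d^2$. □

**Lemma 5.4 (One layer records many signs)** *Let $F_1,\dots,F_m$ be Hermitian contractions and let $0<\gamma,\beta<1$. There is a layer of degree $\operatorname{poly}(m/\gamma\beta)$ that maps every $\Phi|0\rangle$ to within $\beta$ of a product state $\Phi\otimes r$.*

*A fixed projective measurement of the record $r$ succeeds with probability exactly $1/4$. If all $|\langle F_i\rangle|\ge\gamma$, then conditional on success it returns all their signs with probability at least $1-\beta$.*

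*Proof.* Use a uniform address $s\in\{0,\dots,J-1\}^m$. Apply Lemma 5.3 to $B_s=\sum_is_iF_i$, with $\Lambda=mJ$ and $d=4\lceil\Lambda^2/\beta\rceil$. Each branch has error at most $\beta$. The record consists of the address, interference qubit and ancilla:

$$r=J^{-m/2}\sum_s|s\rangle\,\frac{|+\rangle|0\rangle+|-\rangle\bigl(\cos\langle B_s\rangle\,|0\rangle+\sin\langle B_s\rangle\,|1\rangle\bigr)}{\sqrt2}.$$

Declare success when the last two qubits are found in $|-\rangle(|0\rangle-\mathrm i|1\rangle)/\sqrt2$. This has probability $1/4$ and leaves the address in

$$\bigotimes_{i=1}^mJ^{-1/2}\sum_{s_i}e^{\mathrm is_i\langle F_i\rangle}|s_i\rangle.$$

Measure each factor in the Fourier basis. A frequency at circular distance $t$ from $\langle F_i\rangle$ has probability at most $\pi^2/(Jt)^2$. The sign is therefore wrong with probability $O(1/J\gamma)$. Choose $J$ of order $m/\gamma\beta$. □

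**Theorem 5.5 (Coherent simulation at equal depth)** *Every measured network of depth $L$ using $T$ copies is $\varepsilon$-simulated by an $(L,q,S)$-predictor with*

$$Sq\le(4^LT/\varepsilon)^{O(L)}.$$

*The last layer has degree one.*

*Proof.* Fix the measured network's internal randomness and pad each round to $T$ measurements. Write its effects as $E_{\ell,i}(b_{<\ell})$, where $b_{<\ell}$ lists the outcomes of earlier rounds.

Draw independent uniform thresholds $u_{\ell,i}\in[0,1]$. They are parameters shared by all shots. Define recursively

$$b_{\ell,i}=\mathbf 1\{u_{\ell,i}<\operatorname{Tr}\rho_\psi E_{\ell,i}(b_{<\ell})\}.$$

The string $b$ has exactly the law of the measured transcript. Except with probability $\varepsilon/2$, every comparison has margin at least $\gamma_0=\varepsilon/(4LT)$. Assume this, and put $\gamma=4^{-L}\gamma_0$ and $\beta=\gamma/(4L)$.

For $\ell\le L$, let $\Pi_{b'}$ be the projector onto the event that the first $\ell-1$ records all succeed and read $b'$. Define the Hermitian contractions

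$$F_{\ell,i}=\sum_{b'}\bigl(E_{\ell,i}(b')-u_{\ell,i}\mathbb I\bigr)\otimes\Pi_{b'}.$$

For $\ell<L$, let layer $\ell$ be the layer of Lemma 5.4 for $F_{\ell,1},\dots,F_{\ell,T}$, with a fresh ancilla. No record is actually measured.

After $t$ layers, the state is within $t\beta$ of $\psi\otimes r_1\otimes\dots\otimes r_t$. Suppose each of the first $\ell-1$ records is correct with conditional probability at least $1-\beta$. Then, after any number $t$ of layers with $\ell-1\le t<L$,

$$\Bigl|\langle F_{\ell,i}\rangle-4^{1-\ell}\bigl(\operatorname{Tr}\rho_\psi E_{\ell,i}(b_{<\ell})-u_{\ell,i}\bigr)\Bigr|\le4L\beta=\gamma.$$

The subtracted term has magnitude at least $4\gamma$. Thus $|\langle F_{\ell,i}\rangle|\ge\gamma$, and its sign encodes $b_{\ell,i}$. Lemma 5.4 continues the induction.

The last layer has the $LT$ degree-one branches $Q[F_{\ell,i}]$, with uniform weights. With $O(LT\gamma^{-2}\log(2LT/\varepsilon))$ shots, all signs are recovered except with probability $\varepsilon/2$. Apply the measured network's output rule to $b$. Every degree is polynomial in $4^LT/\varepsilon$, which gives the cost bound. □

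**Corollary 5.6 (Characterization of fixed depth)** *Fix $L$. A family of classification problems on $\nu$-qubit pure states is solvable with bounded error by depth-$L$ predictors with $\operatorname{poly}(\nu)$ oracle calls if and only if it is solvable with bounded error by depth-$L$ measured networks with $\operatorname{poly}(\nu)$ copies.*

## 6 The fourth-power overhead is optimal

We first transfer mixed-state lower bounds to pure inputs, using the permanent method of Chen et al. (2021). A *random pure version* of $\rho$ is $\psi=g/\|g\|$, where $g$ is a circular complex Gaussian vector with covariance $\rho$.

**Lemma 6.1 (Random pure versions)** *For a single-copy protocol with $T$ copies, the output on $\rho$ and the average output on a random pure version $\psi$ are within total variation distance $2T\sqrt{\|\rho\|}$. For Hermitian $B$,*

$$\mathbb E\bigl(\langle\psi|B|\psi\rangle-\operatorname{Tr}\rho B\bigr)^2\le4\|B\|^2\|\rho\|.$$

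*Proof.* Fix the protocol's randomness and refine its POVMs to rank one. A transcript with POVM vectors $\phi_1,\dots,\phi_T$ has probability $P_\psi=\prod_t|\langle\phi_t|\psi\rangle|^2$. The permanent of a positive semidefinite matrix is at least the product of its diagonal entries (Marcus, 1963). Wick's formula thus gives

$$\mathbb E\,\|g\|^{2T}P_\psi=\operatorname{per}\bigl[\langle\phi_s|\rho|\phi_t\rangle\bigr]\ge P_\rho.$$

Summing over transcripts bounds the distance by $\mathbb E\bigl|\|g\|^{2T}-1\bigr|$. Wick's formula also gives

$$1\le\mathbb E\|g\|^{2r}=\sum_{\pi\in\mathfrak S_r}\ \prod_{\text{cycles }c\text{ of }\pi}\operatorname{Tr}\rho^{|c|}\le\prod_{t<r}(1+t\|\rho\|).$$

By Cauchy–Schwarz, the distance is at most $(e^{2T^2\|\rho\|}-1)^{1/2}$. This implies the first bound whenever that bound is below one.

For the second bound, use $\operatorname{Var}\langle g|B|g\rangle=\operatorname{Tr}[(\rho B)^2]\le\|B\|^2\|\rho\|$, its special case $B=\mathbb I$, and

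$$|\langle\psi|B|\psi\rangle-\langle g|B|g\rangle|\le\|B\|\,\bigl|1-\|g\|^2\bigr|.\qquad\square$$

**Theorem 6.2 (Quartic advantage)** *There is a constant $\varepsilon_0>0$ such that, for infinitely many $q$, some $(1,q,1)$-predictor with full readout on $O(\log q)$ qubits has the following property. Every single-copy protocol that $\varepsilon_0$-simulates it uses $\Omega(q^4/\log q)$ copies, regardless of the number of rounds.*

Theorem 5.2 simulates this predictor with $O(q^4\log^2q)$ copies. The lower bound adapts the anticoncentration strategy used for distributed Fourier sampling by Montanaro (2019), which builds on Chakrabarti and Regev (2012).

*Proof.* Let $m$ be a large power of two and put $n=2m^5$. Terms $o(1)$ refer to $m\to\infty$.

*Step 1: the inputs.* There are traceless Hermitian operators $P_1,\dots,P_m$ on $\mathbb C^n$ with

$$\operatorname{Tr}P_iP_j=n\delta_{ij},\qquad\Bigl\|\sum_ix_iP_i\Bigr\|\le20\|x\|\quad(x\in\mathbb R^m).\tag{6}$$

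To see this, take independent $k\times k$ real standard Gaussian matrices $G_1,\dots,G_m$, where $k=n/2$. For $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+t$ of $\sqrt a$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).

A union bound over a $1/2$-net of size $5^m$ gives $\|\sum x_iG_i\|\le10\sqrt k\|x\|$ for all $x$. The same estimate, applied to a $k^2\times m$ matrix, gives $\|\sum x_iG_i\|_{\rm HS}\ge k\|x\|/2$. Both hold with high probability. Choose an orthogonal basis of the span with Hilbert–Schmidt norms $\sqrt k$, and replace each basis element $G$ by $\left(\begin{smallmatrix}0&G\\G^{\mathsf T}&0\end{smallmatrix}\right)$. This proves Eq. (6).

Draw $x\sim\mathcal N(0,I_m)$ and put

$$\rho_x=\frac1n\Bigl(\mathbb I+\tau\sum_ix_iP_i\Bigr),\qquad\tau=\frac1{80\sqrt m}.$$

If $\|x\|\le2\sqrt m$, this is a state with $\|\rho_x\|\le m^{-5}$. Otherwise use $\mathbb I/n$. That event is exponentially unlikely and contributes $o(1)$ below. The input is a random pure version of $\rho_x$.

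Identify the indices $i$ with binary strings. For a string $y\ne0$, define

$$f_y(x)=\frac1{\sqrt{2m}}\sum_i(-1)^{y\cdot i}x_i^2,\qquad\Gamma(x,y)=\cos\bigl(2f_y(x)\bigr)+\frac14.$$

Set $\Gamma(x,0)=0$. We compare the expected scores $\Gamma$ of the two kinds of procedure.

*Step 2: the network has negative score.* Let $\eta>0$ be a small constant. Use a uniform address and the branches of Lemma 5.3 with

$$B_i=\eta P_i/\tau,\qquad\Lambda=20\eta/\tau,\qquad d=4\lceil\Lambda/\eta^4\rceil.$$

Thus $q=\Theta(\sqrt m)$. Measure the address and interference qubit in the Hadamard basis and the ancilla in the computational basis. Output the address outcome $y$ if the other two outcomes are $(-,0)$, and output $0$ otherwise.

By Lemma 6.1, $\varphi_i=\langle B_i\rangle$ differs from $\eta x_i$ by $o(1)$ in root mean square. By Lemma 5.3, the final state is within root-mean-square distance $O(\eta^4)$ of a product state in which outcome $(y,-,0)$ has amplitude

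$$\frac1{\sqrt2\,m}\sum_i(-1)^{y\cdot i}\cos\varphi_i.$$

Replace $\cos\varphi_i$ by $1-\eta^2x_i^2/2$ and apply Parseval's identity. The output law $P$ then satisfies

$$\mathbb E\sum_{y\ne0}\Bigl(\sqrt{P(y)}-\frac{\eta^2|f_y|}{2\sqrt m}\Bigr)^2=O(\eta^8)+o(1).$$

The variables $f_y$ are identically distributed, have second moment one, and converge in law to a standard normal variable $\xi$. Also $\mathbb E\,\xi^2\cos2\xi=-3e^{-2}$. Cauchy–Schwarz therefore gives

$$\mathbb E\,\Gamma=\frac{\eta^4}4\Bigl(\frac14-3e^{-2}\Bigr)+O(\eta^6)+o(1)\le-\frac{\eta^4}{30}\tag{7}$$

for a sufficiently small fixed $\eta$ and all large $m$.

*Step 3: measurements reduce to noisy linear observations.* Consider a protocol with $T=\lfloor m^2/(40\ln m)\rfloor$ copies. By Lemma 6.1, replacing its input by $\rho_x$ changes its expected score by $o(1)$.

A nonzero POVM element $F_o$ then occurs with probability $\pi_o(1+\tau\,a_o\cdot x)$, where

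$$\pi_o=\frac{\operatorname{Tr}F_o}n,\qquad(a_o)_i=\frac{\operatorname{Tr}F_oP_i}{\operatorname{Tr}F_o}.$$

Equation (6) gives $\|a_o\|\le20$, and hence $|\tau a_o\cdot x|\le1/2$. We can sample the outcome by repeatedly drawing $o\sim\pi$ and accepting with probability $(1+\tau a_o\cdot x)/2$. Each trial accepts with probability $1/2$. Thus $3T$ trials suffice for the whole protocol, except with probability $o(1)$.

Implement each trial by observing

$$Y=\tau\,a_o\cdot x+\xi/\sqrt{24\ln m},$$

with fresh standard normal noise $\xi$. Accept with probability $(1+Y)/2$, clipped to $[0,1]$. Clipping changes the acceptance probability by at most $m^{-3}$. Up to total error $o(1)$, the protocol is therefore simulated by at most $3T$ adaptive Gaussian linear observations. Let this simulation run for every $x\in\mathbb R^m$, with output $0$ if it exhausts its trials.

*Step 4: the simulation has nonnegative score.* Condition on its observations and internal randomness, which determine $y$. The posterior law of $x$ is Gaussian with covariance $\Sigma=(I+A)^{-1}$, where

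$$A=24\tau^2\ln m\sum_{\text{trials}}a_oa_o^{\mathsf T},\qquad\operatorname{Tr}A\le\frac{9T\ln m}{2m}\le\frac m8.$$

Suppose $y\ne0$. Let $Z_y=\operatorname{diag}((-1)^{y\cdot i})$, and let $s_j\in[-1,1]$ be the eigenvalues of $\Sigma^{1/2}Z_y\Sigma^{1/2}$. Since $0\le I-\Sigma\le A$,

$$\sum_js_j^2=\operatorname{Tr}(\Sigma Z_y\Sigma Z_y)\ge m-2\operatorname{Tr}(I-\Sigma)\ge3m/4.$$

For real $a,b$, Gaussian integration gives $|\mathbb Ee^{i(a\xi^2+b\xi)}|\le(1+4a^2)^{-1/4}$. Diagonalizing the quadratic form, the posterior expectation satisfies

$$|\mathbb E\,e^{2if_y}|\le\prod_j(1+8s_j^2/m)^{-1/4}\le(1+8/m)^{-3m/16}.$$

The right side tends to $e^{-3/2}<1/4$. The conditional score is thus nonnegative for large $m$, and the original protocol has expected score at least $-o(1)$.

The range of $\Gamma$ has length two. Comparison with Eq. (7) shows that the protocol has simulation error above $\varepsilon_0=\eta^4/100$ on some input. Finally, $T=\Theta(q^4/\log q)$. □

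## 7 An exponential hierarchy at every depth

### 7.1 An explicit target

Let $N=2^\nu$, and identify the field $\mathbb F_N$ with $\mathbb F_2^\nu$. We use the sign patterns associated with Gold (1968):

$$|c_{a,b}\rangle=\frac1{\sqrt N}\sum_{x\in\mathbb F_N}(-1)^{a\cdot x^3+b\cdot x}|x\rangle.$$

For each $a$, these vectors form an orthonormal basis as $b$ varies.

Given $L\ge2$, put $d=\lceil\pi\sqrt L\rceil$ and $\lambda=\sin^2(\pi/2d)\le1/(4L)$. Set $\lambda_1=\lambda$, $\lambda_2=\dots=\lambda_L=2\lambda$, and $\lambda_0=1-(2L-1)\lambda$. For keys $k_1,\dots,k_L\in\mathbb F_N$, with $k_0=0$, define

$$\psi_k=\sqrt{\lambda_0}\,|0,0\rangle+\sum_{\ell=1}^L\sqrt{\lambda_\ell}\,|\ell\rangle|c_{k_{\ell-1},k_\ell}\rangle.\tag{8}$$

Each key specifies the basis in which the next key is written. The label is the first bit of $k_L$.

**Theorem 7.1 (Constant-versus-exponential depth hierarchy)** *For all $L\ge2$ and $\nu\ge1$:*

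1. *A depth-$L$ network with uniform addresses outputs the label with certainty in one shot, using $q\le(100L)^{L/2}$ oracle calls. For fixed $L$, it uses $O(\nu)$ qubits and $O(\nu^3)$ gates, including input preparation.*
2. *For uniform keys, every $(L-1,q,S)$-predictor is correct with probability at most*
$$\frac12+6q\sqrt{\frac{SL^3}N}.$$

*In particular, success probability $2/3$ at depth $L-1$ requires $Sq^2\ge N/(1296L^3)$.*

*Proof of part 1.* Each hidden layer extracts a key by the method of Bernstein and Vazirani (1997). Let $|\tilde a\rangle$ denote the Hadamard transform of $|a\rangle$. We show that the state after $\ell<L$ layers is

$$\psi_k\otimes r_1\otimes\dots\otimes r_\ell,\qquad r_t=\frac{|\tilde0\rangle|+\rangle+|\tilde k_t\rangle|-\rangle}{\sqrt2}.\tag{9}$$

For $s\in\mathbb F_2^\nu$, put

$$\Pi_{\ell,a,s}=|\ell\rangle\langle\ell|\otimes\sum_{b:\,s\cdot b=1}|c_{a,b}\rangle\langle c_{a,b}|.$$

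Every branch has degree $d$. In the first layer take $Q_s=\mathbb I-\Pi_{1,0,s}$. In layer $\ell\ge2$ take

$$Q_s=\mathbb I-\sum_a\Pi_{\ell,a,s}\otimes|\tilde a,-\rangle\langle\tilde a,-|,$$

where the second factor acts on $r_{\ell-1}$.

By induction, the incoming state $\Phi$ has overlap $0$ with $\mathbb I-Q_s$ when $s\cdot k_\ell=0$, and overlap $\lambda$ otherwise. Its angle is accordingly $0$ or $\pi/2d$. Lemma 4.1 gives

$$(R_\Phi R_{Q_s})^d\Phi=(-1)^{s\cdot k_\ell}\Phi.$$

A uniform address now yields Eq. (9). In the last layer, use only the branch $s=(1,0,\dots,0)$. Its interference qubit equals the label.

The oracle count is $(1+2d)^L\le(100L)^{L/2}$. Squaring is $\mathbb F_2$-linear, so $a\cdot x^3$ is a Boolean polynomial of degree at most three in $(a,x)$. Its phase can be applied with $O(\nu^3)$ gates. Undoing this phase and applying Hadamards maps $|c_{a,b}\rangle$ to $|b\rangle$, after which $(-1)^{s\cdot b}$ takes $O(\nu)$ gates. Controlled versions of these circuits implement both the input preparation and the multiplexed reflections. For fixed $L$, the unrolled network uses a constant number of these circuits and of reflections about the all-zero state. □

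### 7.2 The lower bound

The next two lemmas are variance estimates of the kind used for quantum statistical queries (Arunachalam et al., 2023). For an effect $E$, write $\|v\|_E=\langle v|E|v\rangle^{1/2}$.

**Lemma 7.2 (One unknown block)** *For every effect $E$ on $\mathbb C^N$ and independent uniform $a,b$,*

$$\mathbb E\Bigl(\|c_{a,b}\|_E-\sqrt{\operatorname{Tr}E/N}\Bigr)^2\le\frac2N.$$

*Proof.* An unordered pair of distinct field elements $\{x,y\}$ is determined by $x+y$ and $x^3+y^3$. Indeed, the identity $x^3+y^3=(x+y)^3+xy(x+y)$ determines $xy$. Hence the characters in

$$\|c_{a,b}\|_E^2=\frac{\operatorname{Tr}E}N+\frac2N\sum_{\{x,y\}}(\operatorname{Re}E_{xy})(-1)^{a\cdot(x^3+y^3)+b\cdot(x+y)}$$

are distinct and nontrivial. The variance is at most $2\operatorname{Tr}(E^2)/N^2\le2\operatorname{Tr}(E)/N^2$. For $E\ne0$, apply $(\sqrt u-\sqrt v)^2\le(u-v)^2/v$ with $v=\operatorname{Tr}E/N$. □

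Let $v_\ell$ be the $\ell$th summand of Eq. (8), for $0\le\ell\le L$, and let $g_t=v_0+\dots+v_t$. Define

$$\sigma_t=|g_t\rangle\langle g_t|+\sum_{\ell>t}\lambda_\ell\,|\ell\rangle\langle\ell|\otimes\frac{\mathbb I}N.\tag{10}$$

This state depends only on $k_1,\dots,k_t$.

**Lemma 7.3 (The unread part of the chain)** *Fix $t\ge1$, the keys $k_1,\dots,k_{t-1}$, and an effect $E$. Averaging over the remaining keys,*

$$\mathbb E\Bigl(\|\psi_k\|_E-\sqrt{\operatorname{Tr}\sigma_tE}\Bigr)^2\le\frac{9L}N.$$

*Proof.* For $\ell>t$, both keys of $v_\ell$ are uniform. Put $y_\ell=\mathbb E\|v_\ell\|_E^2$. For $t\le\ell\le L$, define

$$h_\ell=\Bigl(\|g_\ell\|_E^2+\sum_{j>\ell}y_j\Bigr)^{1/2}.$$

Then $h_L=\|\psi_k\|_E$ and $h_t=\sqrt{\operatorname{Tr}\sigma_tE}$. Expanding $\|g_{\ell-1}+v_\ell\|_E^2$ gives

$$|h_\ell-h_{\ell-1}|\le\frac{2|\langle g_{\ell-1}|E|v_\ell\rangle|}{\|g_{\ell-1}\|_E}+\bigl|\|v_\ell\|_E-\sqrt{y_\ell}\bigr|,$$

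where the fraction is taken to be zero if its denominator vanishes.

Conditional on the earlier keys, $v_\ell/\sqrt{\lambda_\ell}$ is uniform in an orthonormal set of size $N$. Therefore

$$\mathbb E_{k_\ell}|\langle g_{\ell-1}|E|v_\ell\rangle|^2\le\frac{\lambda_\ell}N\|Eg_{\ell-1}\|^2\le\frac{\lambda_\ell}N\|g_{\ell-1}\|_E^2.$$

Together with Lemma 7.2, this bounds the root mean square of $h_\ell-h_{\ell-1}$ by $(2+\sqrt2)\sqrt{\lambda_\ell/N}$. Sum over $\ell$, using $\sum_{\ell\ge1}\sqrt{\lambda_\ell}\le\sqrt{L/2}$. □

*Proof of Theorem 7.1, part 2.* Fix the predictor's randomness and use the guesses (10) in Theorem 4.2. The law $\mu_t$ depends only on $k_1,\dots,k_{t-1}$. Lemma 7.3 therefore gives

$$\mathbb E_k\,\Delta_{\mu_t}(\rho_{\psi_k},\sigma_t)\le3\sqrt{L/N}.$$

Thus $\mathbb E\,\mathcal E\le6q\sqrt{SL^3/N}$. The surrogate output depends only on $k_1,\dots,k_{L-1}$, so it is independent of the label. □

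**Remark 7.4 (The tradeoff is tight)** Fix $L$ and let $N$ grow. The signs of the amplitudes at $|\ell,x\rangle$, with $x$ ranging over the standard basis of $\mathbb F_2^\nu$, determine the keys successively. To read one sign, use the rank-one reference $(|0,0\rangle+|\ell,x\rangle)/\sqrt2$.

The two possible angles $\theta_\pm$ differ by $\Theta(N^{-1/2})$, and their sum stays away from $0$ and $\pi$. At degree $D$, the two responses differ by

$$2\,\bigl|\sin\bigl(D(\theta_++\theta_-)\bigr)\sin\bigl(D(\theta_+-\theta_-)\bigr)\bigr|.$$

For a small constant $c>0$, this is $\Omega(D/\sqrt N)$ for at least one of any two consecutive degrees below $c\sqrt N$. One layer therefore achieves $Sq^2=O(N\nu\log\nu)$ throughout this range.

### 7.3 Exponential width is necessary for the separation

The network in Theorem 7.1 has exponentially many branches, implemented by a small circuit. This feature cannot be removed.

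**Proposition 7.5 (Collapse at polynomial width)** *For fixed $L$, an $(L,q,S)$-predictor with at most $R$ branches per layer is $\varepsilon$-simulated by a depth-one predictor with $\operatorname{poly}(R,q,S,1/\varepsilon)$ oracle calls.*

*Proof.* By Eq. (4), $M_\ell/q_\ell$ is a combination of at most $(3R)^\ell$ fixed contractions, with coefficients in $[-1,1]$. Each $E_{j,b}$ is therefore such a combination of at most $(3R)^{2L}$ fixed Hermitian contractions. These operators do not depend on the guesses.

Estimate all their expectations in one round, to accuracy $\delta^2/(2(3R)^{2L})$. Use any state consistent with the estimates as every $\sigma_\ell$. If the estimates are accurate, then every $\Delta_{\mu_\ell}\le\delta$. Choose $\delta$ as in Theorem 5.2. Theorem 4.2 gives a measured network of depth one, to which we apply Theorem 5.5. □

### 7.4 Arbitrary measurements of the hidden state

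**Theorem 7.6 (Hierarchy with full readout)** *For every fixed $L\ge2$, there is an explicit distribution of labelled pure states on $O(\nu)$ qubits with the following properties for large $\nu$. With full readout, depth $L$ achieves success probability $0.9$ using $\operatorname{poly}(\nu)$ oracle calls. With full readout, depth $L-1$ requires $Sq\ge2^{\Omega(\nu)}$ for success probability $2/3$.*

*Proof.* Index the $\nu$-qubit Pauli operators $\mathsf P_a$ by $a\in\{0,1\}^{2\nu}$, and put $W_a=Z\otimes\mathsf P_a$. Take uniform keys $k_1,\dots,k_{L+1}\in\{0,1\}^{2\nu}$, with $k_0=0$. Define

$$\rho_k=\frac1n\sum_{\ell=1}^{L+1}\sum_{i=1}^{2\nu}|\ell,i\rangle\langle\ell,i|\otimes\bigl(\mathbb I+(-1)^{k_{\ell,i}}W_{k_{\ell-1}}\bigr),\qquad n=4\nu(L+1)N.$$

Then $\|\rho_k\|\le1/N$. The input is a random pure version of $\rho_k$, which determines $k$ almost surely. The label is $k_{L+1,1}$.

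Given $k_{\ell-1}$, the projector $|\ell,i\rangle\langle\ell,i|\otimes(\mathbb I-W_{k_{\ell-1}})/2$ accepts $\rho_k$ with probability $k_{\ell,i}/(2\nu(L+1))$. A measured network of depth $L+1$ thus recovers all keys with probability $0.99$ from $O(\nu^2\log\nu)$ copies. Apply Lemma 6.1 and Theorem 5.5. The last layer has degree one, so its readout is a POVM on the preceding state. This proves the upper bound.

For the lower bound, Theorem 5.2 with $\varepsilon=1/12$ gives an $L$-round protocol with $T=\operatorname{poly}(S,q,\nu)$ copies. Replace its input by $\rho_k$, at cost $2T/\sqrt N$.

Now compare it with a modified experiment in which, during round $t$, the $W$ terms are deleted from all blocks $\ell>t$. In that experiment the round-$t$ POVMs are independent of $k_t,k_{t+1},\dots$, and the output is independent of the label. Pauli orthogonality gives

$$\mathbb E_a|\langle\phi|W_a|\phi\rangle|^2\le\|\phi\|^4/N.$$

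Apply this to each block component of the vectors in a rank-one POVM, whose squared norms sum to $n$. The deletion changes one outcome law by expected total variation distance at most $1/(2\sqrt N)$. Couple the two experiments until their first disagreement. The predictor's success probability is then at most $1/2+1/12+3T/\sqrt N$. Hence $T=\Omega(\sqrt N)$. □

Separate readout of the shots is essential to a constant-versus-exponential separation. A joint measurement of $O(q^2)$ input copies can simulate the deep network directly (Kimmel et al., 2017).

## 8 Targets that are hard at every depth

For a bipartite input, the purity of the first subsystem is $\operatorname{Tr}(\mathrm{SWAP}_A\,\rho_\psi^{\otimes2})$. It lies in the degree-two space $\mathcal V_2$ of Sum-Shik (2026), so an idealized one-layer network represents it exactly. A swap test estimates it to constant accuracy with constantly many copies.

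**Corollary 8.1 (Subsystem purity)** *An $(L,q,S)$-predictor that distinguishes product states from maximally entangled states in $\mathbb C^N\otimes\mathbb C^N$ with probability $2/3$ satisfies $Sq^2L^2\ge N/1296$. Consequently $Sq=\Omega(\sqrt N/\log N)$, regardless of depth.*

*Proof.* Take $\psi=c_{a,b}\otimes c_{a',b'}$ with uniform parameters. Applying Lemma 7.2 to each factor in turn shows that, for every effect $E$, the root mean square of $\|\psi\|_E-\sqrt{\operatorname{Tr}E/N^2}$ is at most $2\sqrt{2/N}$.

The same bound holds after the fixed unitary $|x,y\rangle\mapsto(-1)^{x\cdot y}|x,y\rangle$, which makes every such state maximally entangled. Use $\sigma_\ell=\mathbb I/N^2$ in Theorem 4.2. Both ensembles have the same surrogate, so the success probability is at most $1/2+6Lq\sqrt{S/N}$. For the last claim, remove degree-zero layers, so that $L\le\log_3q$. □

**Corollary 8.2 (Measured networks are stronger at growing depth)** *Take $L=\nu$ in Eq. (8). A measured network finds the label with probability $2/3$ using $O(\nu^3\log\nu)$ copies. Every coherent predictor with that success probability has $Sq\ge2^{\Omega(\nu)}$, regardless of depth.*

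*Proof.* In round $\ell$, measure $\Pi_{\ell,k_{\ell-1},s}$ for each standard basis vector $s$. It accepts with probability $\lambda_\ell=\Omega(1/L)$ if $s\cdot k_\ell=1$, and never otherwise. Thus $O(L\log(L\nu))$ repetitions per bit suffice.

A coherent network with at least $L$ layers of positive degree has $q\ge3^\nu$. If all the predictor's networks have fewer, Theorem 7.1 applies. □

## 9 Discussion and outlook

Theorem 5.2 turns every single-copy lower bound for pure inputs into a lower bound for coherent QFNNs. Theorem 5.5 turns every constant-round protocol with two-outcome measurements into a coherent network. Appendix A shows that polynomial simulation persists for arbitrary phases and interleaved unitaries. Changing the activation polynomial therefore cannot produce a superpolynomial advantage in data access. That would require another primitive, such as a joint operation on two copies of the input.

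Two questions remain open. The quartic lower bound concerns a sampling task with full readout, and we do not know the optimal exponent for the standard readout. In addition, our simulation manipulates exponentially large matrices, and its measurements need not have small circuits. Coherence may therefore still give a superpolynomial advantage in running time.

## 10 Conclusion

Up to polynomial factors in data access, each of a fixed number of coherent projector-overlap layers has the power of one round of two-outcome measurements. The largest advantage over single-copy measurements is quartic, up to logarithmic factors. Within the architecture, one additional layer can reduce the oracle cost from exponential to constant, and this happens at every depth.

## A General current-state recursions

Let $R_\Phi^\varphi=\mathbb I+(e^{i\varphi}-1)|\Phi\rangle\langle\Phi|$. A *general layer* of degree $d\ge1$ maps

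$$\Phi\longmapsto\sum_j\sqrt{w_j}\,|j\rangle\,U_{j,d}R_\Phi^{\varphi_{j,d}}U_{j,d-1}\cdots R_\Phi^{\varphi_{j,1}}U_{j,0}\Phi,$$

where the phases and unitaries are arbitrary and independent of the input. The oracle count $q_\ell$ is defined as before.

**Proposition A.1 (Simulation of general layers)** *An $(L,q,S)$-predictor with general layers and full readout is $\varepsilon$-simulated by an $(L+1)$-round single-copy protocol with $\operatorname{poly}(q,S,\log n,1/\varepsilon)$ copies.*

*Proof.* Fix a branch and a density operator $\omega$ on the incoming space. Define

$$K_1=U_0,\qquad c_t=(e^{i\varphi_t}-1)\operatorname{Tr}(\omega K_t),\qquad K_{t+1}=U_t(K_t+c_t\mathbb I).$$

If the branch is run on a purification $\Omega$ of $\omega$, the state before reflection $t$ is $K_t\Omega$. Hence $|c_t|\le2$. With $c_0=1$ we have $K_t=\sum_{s<t}c_sU_{t-1}\cdots U_s$, so $\|K_{d+1}\|\le1+2d$.

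For the actual incoming state $\Phi$,

$$K_{t+1}\Phi-U_tR_\Phi^{\varphi_t}K_t\Phi=(e^{i\varphi_t}-1)\operatorname{Tr}[(\omega-\rho_\Phi)K_t]\,U_t\Phi.$$

Telescoping shows that replacing every branch by its $K_{d+1}$ changes the layer output by at most

$$4d^2\bigl(\mathbb E_U|\operatorname{Tr}[(\omega-\rho_\Phi)U]|^2\bigr)^{1/2}.\tag{11}$$

Here $U=U_{j,t-1}\cdots U_{j,s}$, with $j\sim w$ and a uniform pair $0\le s<t\le d$.

Suppose the earlier rounds produced $M$ with $\|M\|\le q_{\ell-1}$ and $e_{\ell-1}=\|\Phi-M\psi\|\le1$. Let $O$ be, with equal probability, $M^\dagger M$ or one of the Hermitian real and imaginary parts of $M^\dagger UM$. Apply Lemma 5.1 to the effects $(\mathbb I+O/q^2)/2$, obtaining $\sigma$ with error $\Delta_\ell$.

Let $\omega$ be the normalization of $M\sigma M^\dagger$, chosen arbitrarily if that operator vanishes. The root mean square of $\operatorname{Tr}[(M\sigma M^\dagger-\rho_\Phi)U]$ is $O(e_{\ell-1}+q^2\Delta_\ell)$. So is the normalization error $|1-\operatorname{Tr}M\sigma M^\dagger|$. Compose $M$ with the frozen layer. The result has norm at most $q_\ell$, and Eq. (11) gives

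$$\min(e_\ell,1)\le C\bigl(d^{(\ell)}\bigr)^2\bigl(\min(e_{\ell-1},1)+q^2\Delta_\ell\bigr)$$

for an absolute constant $C\ge1$. The inequality is trivial if $e_{\ell-1}>1$.

Since $3^L\le q$, the product of these factors is $q^{O(1)}$. Inverse-polynomial accuracy in Lemma 5.1 therefore suffices. Finish with the last round of Theorem 5.2. □

In particular, the lower bound of Theorem 7.6 also holds against general layers.

## References

Aaronson S (2007) The learnability of quantum states. Proc R Soc A 463:3089–3114

Aaronson S, Chen X, Hazan E, Kale S, Nayak A (2018) Online learning of quantum states. In: Advances in Neural Information Processing Systems 31

Arunachalam S, Havlíček V, Schatzki L (2023) On the role of entanglement and statistics in learning. arXiv:2306.03161

Bernstein E, Vazirani U (1997) Quantum complexity theory. SIAM J Comput 26:1411–1473

Brassard G, Høyer P, Mosca M, Tapp A (2002) Quantum amplitude amplification and estimation. Contemp Math 305:53–74

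Chakrabarti A, Regev O (2012) An optimal lower bound on the communication complexity of Gap-Hamming-Distance. SIAM J Comput 41:1299–1317

Chen S, Cotler J, Huang HY, Li J (2021) Exponential separations between learning with and without quantum memory. In: Proceedings of FOCS 2021, pp 574–585

Chen S, Gong W, Zhang Z (2024) Adaptivity can help exponentially for shadow tomography. arXiv:2412.19022

Davidson KR, Szarek SJ (2001) Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, vol 1, pp 317–366

Eldan R, Shamir O (2016) The power of depth for feedforward neural networks. PMLR 49:907–940

Farhi E, Gosset D, Hassidim A, Lutomirski A, Nagaj D, Shor P (2010) Quantum state restoration and single-copy tomography. arXiv:0912.3823

Gold R (1968) Maximal recursive sequences with 3-valued recursive cross-correlation functions. IEEE Trans Inf Theory 14:154–156

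Goldar A, Qin Z, Zhu Z, Gong ZX, Wakin MB (2026) Adaptive local measurements for quantum learning can exponentially outperform nonadaptive global measurements. arXiv:2610.38922

Hsieh MH, de Oliveira M, Subramanian S, Zhang X (2026) Worst-case depth hierarchy for shallow quantum circuits. arXiv:2606.16425

Huggins WJ, Wan K, McClean J, O'Brien TE, Wiebe N, Babbush R (2022) Nearly optimal quantum algorithm for estimating multiple expectation values. Phys Rev Lett 129:240501

Impagliazzo R, Lei R, Pitassi T, Sorrell J (2022) Reproducibility in learning. In: Proceedings of STOC 2022

Jordan SP (2005) Fast quantum algorithm for numerical gradient estimation. Phys Rev Lett 95:050501

Kimmel S, Lin CYY, Low GH, Ozols M, Yoder TJ (2017) Hamiltonian simulation with optimal sample complexity. npj Quantum Inf 3:13

Lloyd S, Mohseni M, Rebentrost P (2014) Quantum principal component analysis. Nat Phys 10:631–633

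Marcus M (1963) The permanent analogue of the Hadamard determinant theorem. Bull Am Math Soc 69:494–496

Montanaro A (2019) Quantum states cannot be transmitted efficiently classically. Quantum 3:154

Nisan N, Wigderson A (1993) Rounds in communication complexity revisited. SIAM J Comput 22:211–219

Safran I (2026) Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877

Son J, Gluza M, Takagi R, Ng NHY (2024) Quantum dynamic programming. arXiv:2403.09187

Sum-Shik A (2026) Coherent projector-overlap QFNNs with Chebyshev responses: expressivity, approximation, and coherent depth. Research Square. https://doi.org/10.21203/rs.3.rs-10870861/v1

Suzuki Y, Tiang BH, Son J, Ng NHY, Holmes Z, Gluza M (2025) Double-bracket algorithm for quantum signal processing without post-selection. arXiv:2504.01077

Tebyanian H, Sun J (2027) Exponential hierarchy of feed-forward rounds for single-qubit measurements. arXiv:2612.44697

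Tsuda K, Rätsch G, Warmuth MK (2005) Matrix exponentiated gradient updates for on-line learning and Bregman projection. J Mach Learn Res 6:995–1018
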